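# A SHORT PROOF OF THE HEAVY-TRAFFIC VARIANCE BOUNDS FOR THE APPROXIMATING MARTINGALE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Henderson and Glynn (2002) compared two estimators of the mean steady-state waiting time in the GI/G/1 queue. Under exponential moment conditions, they showed that as the traffic intensity $\rho$ tends to 1, the variance constant is $O((1-\rho)^{-4})$ for the sample mean and $O((1-\rho)^{-2})$ for their martingale estimator. We give a short, self-contained proof that treats both estimators at once. It assumes an exponential moment for the interarrival times and a fourth moment for the service times. The key fact is that the Brownian approximation to the solution of Poisson's equation has a Lipschitz error, with constant $O((1-\rho)^{-1})$.

*Key words.* Variance reduction, Poisson's equation, single-server queue, heavy traffic, martingale.

**Introduction.** The variance constant of a steady-state simulation estimator can be written in terms of a regenerative cycle, or in terms of a single increment of a martingale. For a queue in heavy traffic, the first expression calls for delicate estimates, because most cycles are short while a few are very long. The second involves only one transition of the chain, but it requires information about the solution to Poisson's equation.

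Theorem 10 of Henderson and Glynn (2002) quantifies the gain from their approximating martingale method in the GI/G/1 queue. Their proof is regenerative. The result for the standard estimator is quoted from Asmussen (1992). The result for the martingale estimator uses Asmussen's estimates of two moments of the cycle length and of the mean idle period, a transform identity of Marshall (1968), and two further lemmas on the stationary Laplace transform and on second moments of cycle sums.

We prove the theorem by the second route. The exact solution to Poisson's equation is the integral of the mean time needed to empty the queue. The Brownian approximation is the integral of $x/\delta$, where $x$ is the initial wait and $-\delta$ is the drift. A Lyapunov function shows that the two integrands differ by $O(1/\delta)$, uniformly in $x$. The martingale increments of the improved estimator are therefore $O(1/\delta)$ in $L^2$, which is the desired bound. No heavy-traffic estimate is quoted, and no transforms or second moments over cycles are needed. The outside results used are Wald's identity, the ergodic theorem, and the central limit theorem (CLT) for stationary martingale differences.

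The derivation of CLTs from Poisson's equation is classical; see Gordin (1969), Maigret (1978), and Glynn and Meyn (1996). Glynn (1994) solves the equation for M/G/1 waiting times, and Bladt (1996) does so for the PH/PH/1 queue. Glynn and Infanger (2022) study monotone solutions, and Braverman and Scully (2024) bound derivatives of the solution for the G/G/1 workload. The link between the slope of the solution and the emptying time is a familiar consequence of coupling queues that share their input. Meyn (2008) develops the related use of fluid value functions as control variates.

The estimate of the emptying time is equivalent to a bound on the mean overshoot of a random walk that is uniform for small drift. Such bounds are known; see Mogul'skii (1973), Asmussen (1992), and Lotov (2002). We prove the one we need directly, using a linear function with a bounded correction. Denisov and Wachtel (2021, Appendix A) also correct a linear function to obtain a supermartingale, for a killed walk with zero drift. Our contribution is to show that the whole theorem reduces to this estimate and an elementary moment bound, and to give a brief proof of each step.

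Section 1 illustrates the argument for a simple random walk. The theorem is stated in §2, and the key proposition is proved in §3. In §4 we add that the two orders are exact unless the queue is deterministic. The remaining proofs are in the Appendix.

**1. A first example.** The mechanism is easiest to see when the walk cannot skip levels.

EXAMPLE 1. Consider a random walk with steps $\pm1$ and mean step $-\delta<0$, reflected at 0. Started at $y>0$, it reaches 0 after $\lceil y\rceil/\delta$ steps on average. The integral of this function over $[0,k]$ is $u^*(k)=k(k+1)/(2\delta)$, and direct substitution shows that $u^*$ solves Poisson's equation for the cost $f(k)=k$.

The Brownian approximation is $u(k)=k^2/(2\delta)$, so the error $u^*(k)-u(k)=k/(2\delta)$ changes by at most $1/(2\delta)$ in one transition. In contrast, $u^*$ changes by about $k/\delta$, and in steady state $k$ is of order $1/\delta$ for small $\delta$. The squares of these changes are of orders $\delta^{-2}$ and $\delta^{-4}$.

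**2. Waiting times in the $GI/G/1$ queue.** Let $(\overline U_n)$ and $(\overline V_n)$ be independent i.i.d. sequences of nonnegative random variables with common mean $\mu^{-1}\in(0,\infty)$. At traffic intensity $\rho\in(0,1)$, the interarrival times are $\overline U_n/\rho$ and the service times are $\overline V_n$. Put

$$X_n=\overline V_{n-1}-\overline U_n/\rho,\qquad S_n=X_1+\cdots+X_n,\qquad \delta=-EX_1=\frac{1-\rho}{\mu\rho},$$

with $S_0=0$. We write $X$ for $X_1$, $[x]_+$ and $[x]_-$ for the positive and negative parts of $x$, and $\|\cdot\|$ for the $L^2$ norm.

The waiting times are given by $W_0=0$ and $W_n=[W_{n-1}+X_n]_+$. Their transition operator is $Pg(x)=Eg([x+X]_+)$. Unrolling the recursion and reversing the order of the increments shows that $W_n$ is distributed as $\max_{0\le k\le n}S_k$. The steady-state waiting time $W_\infty$ is thus distributed as $\sup_{k\ge0}S_k$, which is a.s. finite because $S_k\to-\infty$.

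Let $u(x)=x^2/(2\delta)$, and define

$$f_1(x)=x,\qquad f_2(x)=x+(P-I)u(x)=\frac{EX^2-E[x+X]_-^2}{2\delta}.$$

The standard estimator and the martingale estimator of Henderson and Glynn are, respectively,

$$\alpha_n=\frac1n\sum_{k=0}^{n-1}f_1(W_k)\qquad\text{and}\qquad \alpha_n'=\frac1n\sum_{k=0}^{n-1}f_2(W_k).$$

THEOREM 1. *Assume that $Ee^{\theta\overline U_1}<\infty$ for some $\theta>0$ and that $E\overline V_0^4<\infty$. For each $\rho\in(0,1)$, both $\alpha_n$ and $\alpha_n'$ converge a.s. to $EW_\infty$, and there are finite constants $\sigma_i=\sigma_i(\rho)\ge0$ such that*

$$n^{1/2}(\alpha_n-EW_\infty)\Rightarrow\sigma_1N(0,1),\qquad n^{1/2}(\alpha_n'-EW_\infty)\Rightarrow\sigma_2N(0,1)$$

*as $n\to\infty$. As $\rho\to1$,*

$$\sigma_1^2=O((1-\rho)^{-4})\qquad\text{and}\qquad\sigma_2^2=O((1-\rho)^{-2}).$$

REMARK 1. Theorem 10 of Henderson and Glynn (2002) has these conclusions under the assumption that both $\overline U_1$ and $\overline V_0$ have an exponential moment. It is therefore contained in Theorem 1.

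REMARK 2. Let $\overline X=\overline V_0-\overline U_1$, so that $E\overline X=0$ and $X\le\overline X$. If $\overline X=0$ a.s., the queue is deterministic, nobody waits, and $f_1(0)=f_2(0)=0$. The theorem then holds with $\sigma_1=\sigma_2=0$.

From now on we assume the moment conditions of Theorem 1 and exclude the case in Remark 2. We fix an arbitrary $\rho_0\in(0,1)$ and take $\rho\in[\rho_0,1)$. On this range, $\delta$ and $EX^4$ are bounded, since $|X|\le\overline V_0+\overline U_1/\rho_0$.

**3. Poisson's equation.** For real $y$ and $x$, define

$$\tau(y)=\inf\{n\ge0: y+S_n\le0\},\qquad m(y)=E\tau(y),\qquad u^*(x)=\int_{-\infty}^x m(y)\,dy.$$

The function $m$ is nondecreasing and vanishes on $(-\infty,0]$. The next result shows that $u^*$ solves Poisson's equation and that its slope is close to $u'(x)=x/\delta$.

PROPOSITION 2. *There is a constant $b<\infty$, independent of $\rho\in[\rho_0,1)$, such that*

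$$x\le\delta m(x)\le x+b\qquad\text{for all }x\ge0.\tag{1}$$

*Moreover, $c=Pu^*(0)$ is finite, and*

$$x+(P-I)u^*(x)=c\qquad\text{for all }x\ge0.\tag{2}$$

PROOF OF PROPOSITION 2. Set $\gamma=\theta\rho_0$ and $a=Ee^{\theta\overline U_1}$, so that $Ee^{-\gamma X}\le a$. Since $[z]_-\le e^{-\gamma z}/\gamma$ for all $z$, we have for $y>0$

$$E[y+X]_+-y=-\delta+E[y+X]_-\le-\delta+(a/\gamma)e^{-\gamma y}.\tag{3}$$

We cancel the last term with a bounded function. Strict convexity gives $Ee^{-\gamma\overline X}>1$. By monotone convergence, we may choose $K>1$ so that $\varphi(y)=\min\{K,e^{-\gamma y}\}$ satisfies $E\varphi(\overline X)=1+\epsilon$ with $\epsilon>0$. Neither $K$ nor $\epsilon$ depends on $\rho$. For $y>0$ we have $\varphi(y)=e^{-\gamma y}$ and $\varphi(y+X)\ge e^{-\gamma y}\varphi(X)\ge e^{-\gamma y}\varphi(\overline X)$. Hence

$$E\varphi(y+X)-\varphi(y)\ge\epsilon e^{-\gamma y}.\tag{4}$$

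By (3) and (4), the nonnegative function

$$v(y)=[y]_++\frac{a}{\gamma\epsilon}\,(K-\varphi(y))$$

satisfies $Ev(y+X)\le v(y)-\delta$ for $y>0$. With $\tau=\tau(x)$, it follows that $v(x+S_{n\wedge\tau})+\delta(n\wedge\tau)$ is a supermartingale, so $\delta E(n\wedge\tau)\le v(x)$. Letting $n\to\infty$ gives the upper bound in (1), with $b=aK/(\gamma\epsilon)$. As $E\tau<\infty$, Wald's identity gives $\delta m(x)=-ES_\tau\ge x$.

By (1), $u^*$ grows at most quadratically, so $Pu^*$ is finite. Conditioning on the first step gives $Em(y+X)=m(y)-1$ for $y>0$. Since $u^*([z]_+)=u^*(z)$, Tonelli's theorem yields

$$Pu^*(x)-Pu^*(0)=E\int_0^x m(y+X)\,dy=\int_0^x(m(y)-1)\,dy=u^*(x)-x,$$

which is (2). □

On $[0,\infty)$, put $g_1=u^*$ and $g_2=u^*-u$. By (2) and the definition of $f_2$,

$$f_i-c=g_i-Pg_i,\qquad i=1,2.\tag{5}$$

Both $g_1$ and $g_2$ vanish at 0 and are locally absolutely continuous. By (1), for almost every $x\geq 0$,

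$$x/\delta\le g_1'(x)\le(x+b)/\delta\qquad\text{and}\qquad 0\le g_2'(x)\le b/\delta.\tag{6}$$

Theorem 1 follows by inserting (5) and (6) into the usual martingale decomposition, as we do in the Appendix.

**4. Extensions/issues.** Upper bounds alone do not show that one estimator is better than the other. The following complement settles that point. It is not used in the proof of Theorem 1.

PROPOSITION 3. *Assume the conditions of Theorem 1, and suppose that $\overline U_1$ and $\overline V_0$ are not both constant. Then*

$$\liminf_{\rho\to1}\,(1-\rho)^4\sigma_1^2>0\qquad\text{and}\qquad\liminf_{\rho\to1}\,(1-\rho)^2\sigma_2^2>0.$$

Under these conditions, the variance reduction factor $\sigma_1^2/\sigma_2^2$ is therefore of exact order $(1-\rho)^{-2}$.

The exponential moment of $\overline U_1$ serves only to establish (1) and the finiteness of $EX^4$. Henderson and Glynn (2002, Remarks 3 and 5) report that Henderson (1997) extends their theorem to sufficiently high polynomial moment assumptions, and to the estimation of higher moments of $W_\infty$. We do not treat those extensions.

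## Appendix: Proofs.

We use the following CLT of Billingsley (1961) and Ibragimov (1963). If $(D_k)$ is a stationary ergodic sequence of martingale differences with $ED_1^2<\infty$, then $n^{-1/2}\sum_{k=1}^nD_k\Rightarrow\|D_1\|\,N(0,1)$.

PROOF OF THEOREM 1. Following Loynes (1962), extend $(X_n)$ to an i.i.d. sequence indexed by all integers. Let $\mathcal F_n=\sigma(X_j:j\le n)$ and

$$Z_n=\sup_{k\ge0}\sum_{j=n-k+1}^nX_j.$$

Then $Z_n=[Z_{n-1}+X_n]_+$, and $Z_n$ is distributed as $W_\infty$. As a fixed function of the shifts of an i.i.d. sequence, $(Z_n)$ is stationary and ergodic. By induction, $0\le W_n\le Z_n$ for $n\ge0$. At the a.s. finite time $\tau(Z_0)$ both sequences equal 0, and they coincide afterwards. It therefore suffices to prove the limit theorems with $Z_k$ in place of $W_k$.

Fix $i\in\{1,2\}$. Lemma 4 below gives $\|Z_0\|<\infty$, so $g_i(Z_0)$ is integrable by (6). Stationarity and (5) then give $Ef_i(Z_0)=c$, and the case $i=1$ shows that $c=EW_\infty$. Both strong laws now follow from the ergodic theorem.

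Let $\Delta_i=g_i(Z_1)-g_i(Z_0)$. Since $|Z_1-Z_0|\le|X|$, (6) gives

$$\delta|\Delta_1|\le(Z_0+|X|+b)|X|\qquad\text{and}\qquad\delta|\Delta_2|\le b|X|.$$

As $X$ is independent of $Z_0$, Lemma 4 yields

$$\|\Delta_1\|\le\frac{(\|Z_0\|+b)\|X\|+\|X^2\|}{\delta}=O(\delta^{-2}),\qquad\|\Delta_2\|\le\frac{b\|X\|}{\delta}=O(\delta^{-1}).\tag{7}$$

The variables $D_k=g_i(Z_k)-Pg_i(Z_{k-1})$ are stationary ergodic martingale differences. Because $D_1=\Delta_i-E(\Delta_i\mid\mathcal F_0)$, we have $\|D_1\|\le\|\Delta_i\|<\infty$. Summing (5) along the path gives

$$\sum_{k=0}^{n-1}(f_i(Z_k)-EW_\infty)=\sum_{k=1}^nD_k+g_i(Z_0)-g_i(Z_n).$$

By stationarity, $n^{-1/2}(g_i(Z_0)-g_i(Z_n))\to0$ in probability. The CLT therefore holds with $\sigma_i=\|D_1\|\le\|\Delta_i\|$. Since $\delta\ge(1-\rho)/\mu$, the bounds on $\sigma_1^2$ and $\sigma_2^2$ follow from (7). As $\rho_0$ was arbitrary, the limit theorems hold for every $\rho\in(0,1)$. □

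LEMMA 4. *The quantity $\delta\|W_\infty\|$ is bounded over $\rho\in[\rho_0,1)$.*

PROOF. We apply the moment argument of Kingman (1962) to cubes. For $w\ge0$, Taylor's theorem gives

$$[w+X]_+^3\le w^3+3w^2X+3(w+|X|)X^2.$$

Since $W_n$ is distributed as $\max_{0\le k\le n}S_k$, the moments $EW_n^3$ are finite and nondecreasing in $n$. Hence

$$0\le\tfrac13(EW_{n+1}^3-EW_n^3)\le-\delta EW_n^2+EW_n\,EX^2+E|X|^3.$$

Thus $z=\delta\|W_n\|$ satisfies $z^2\le zEX^2+\delta E|X|^3$, and so $z\le EX^2+(\delta E|X|^3)^{1/2}$. Monotone convergence for the maxima gives the same bound for $\delta\|W_\infty\|$. □

PROOF OF PROPOSITION 3. The variable $\overline X$ has mean 0 and is not constant, and $X\to\overline X$ a.s. as $\rho\to1$. Hence there are $\ell,p>0$ such that $\Pr(X\ge2\ell)\ge p$ and $\Pr(X\le-\ell)\ge p$ for all $\rho$ close to 1.

Let $X'$ be a copy of $X$ that is independent of $(Z_0,X)$. The proof of Theorem 1 shows that $\sigma_i^2=E\operatorname{Var}(g_i(Z_1)\mid Z_0)$. Since $g_i$ is nondecreasing, restricting to the event $\{X\ge2\ell,\ X'\le0\}$ gives

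$$\sigma_i^2=\tfrac12E\big(g_i([Z_0+X]_+)-g_i([Z_0+X']_+)\big)^2\ge\tfrac12p^2E\big(g_i(Z_0+2\ell)-g_i(Z_0)\big)^2.\tag{8}$$

For $i=1$, the last difference is at least $2\ell Z_0/\delta$ by (6). Also, $\|Z_0\|\ge EZ_0=c=Eu^*(X)\ge2p\ell^2/\delta$. Therefore $\sigma_1^2\ge8p^4\ell^6\delta^{-4}$.

For $i=2$ and $y\ge0$, let $R(y)=-(y+S_{\tau(y)})\ge0$ be the overshoot. Wald's identity gives $ER(y)=\delta m(y)-y$, so for $w\ge0$,

$$g_2(w+2\ell)-g_2(w)=\frac1\delta\,E\int_w^{w+2\ell}R(y)\,dy.$$

The step following time $\tau(w)$ is at most $-\ell$ with probability at least $p$. On this event, put $z=w$ if $R(w)\ge\ell$, and $z=w+R(w)$ otherwise. For $y\in(z,z+\ell)$, we have $\tau(y)=\tau(w)$ in the first case and $\tau(y)=\tau(w)+1$ in the second. In both cases $R(y)\ge z+\ell-y$ and $(z,z+\ell)\subset(w,w+2\ell)$, so the integral is at least $\ell^2/2$. Thus $g_2(w+2\ell)-g_2(w)\ge p\ell^2/(2\delta)$ for every $w\geq 0$, and (8) gives $\sigma_2^2\ge p^4\ell^4\delta^{-2}/8$. Both claims follow because $\delta/(1-\rho)\to1/\mu$. □
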